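# The Congestion Limit of Multi-Armed Bandit Games

Claude

*Autonomous unpublished manuscript*

In a mean field multi-armed bandit game, agents with expected lifetime $T$ learn about arms whose rewards depend on how many others pull them. Simulations suggest that *negative externalities* make such populations settle down, even when rewards are very sensitive to crowding. We ask how steep the congestion can be before *no* learning policy is stable, and find that the limit is quadratic in the lifetime.

Every policy whose worst-case regret beats random play by a fixed margin has a periodic trajectory in some congestion game with Lipschitz constant $O(T^2\log^2T)$. Conversely, for every $\varepsilon>0$ and large $T$ we construct policies with regret at most $\varepsilon$ per period under which the population converges from every initial state, for all Lipschitz constants up to order $T^2$. This holds for all negative externalities on two arms, and for additively separable ones on any number of arms. For nonseparable rewards on three or more arms we obtain order $T$.

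*Key words:* Multi-armed bandits; Mean field dynamics; Congestion games; Absolute stability

---

## 1. Introduction

Bandit algorithms are designed for stationary rewards, but they are often run by many agents who compete for the same arms. Gummadi, Johari, Schmit and Yu [5] model this with a continuum of agents, each of whom is replaced by a newcomer with probability $1-\beta$ per period. They prove that the population converges to a unique *mean field steady state* (MFSS) if $\beta(1+L)<1$, where $L$ is the Lipschitz constant of the rewards in the population profile. In terms of the expected lifetime $T=1/(1-\beta)$, the condition is $L<1/(T-1)$. Under negative externalities their simulations converge far outside this range.

Their condition protects against the worst policy. We ask about the best one. A population that ignores its rewards is stable in every game, so we require that the policy learn. *How much congestion can a population of learners withstand?*

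One might expect the answer to be of order $T$. Each new cohort is a fraction $1/T$ of the population. If it acts promptly on what it sees, the profile takes a step of size $1/T$, which overshoots once $L\gg T$. Agents can do much better by acting after a random delay.

We prove three results.

1. *Cycles.* Every policy whose stationary use of some arm increases somewhere with that arm's mean has a periodic trajectory in a game with strictly decreasing rewards. If its regret is $\varepsilon\le 1/8$ per period, a Lipschitz constant $O(\varepsilon T^2\log^2T)$ suffices. The policy may depend on the entire history.

2. *Convergence for general rewards.* On two arms, a policy that explores, waits for a random time and then commits is globally stable under all negative externalities with $L\le cT^2$. On any number of arms, the same policy without the wait is globally stable for $L\le cT$.

3. *Convergence for separable rewards.* If the cost of crowding an arm is the same for all types, then $L\le cT^2$ is attainable on any number of arms, with a finite lottery over policies that use only win and loss counts.

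The constants $c$ depend only on the regret level and the number of arms. The policies need no knowledge of the game. Thus, on two arms or with separable rewards, the lifetime needed to learn stably under congestion of slope $L$ is $L^{1/2+o(1)}$.

Section 2 reviews related work and Section 3 gives the model. Sections 4, 5 and 6 prove the three results in order. Auxiliary proofs are in the appendix.

## 2. Related work

We draw on two lines of research: learning in large populations, and stability of feedback systems.

In the first, the convergence results of [5] and of Wang and Jia [15] rest on contraction conditions. Yardim, Cayci and He [17] study bandit learning in monotone mean field games without turnover. With turnover, Lykouris, Syrgkanis and Tardos [8] bound average welfare, and Fudenberg and He [4] show that steady states of patient, long-lived learners approach Wardrop equilibrium. These two results do not concern convergence to a steady state. Particular rules, such as multiplicative weights, cycle or become chaotic in steep congestion games [2, 10]. For families of continuous-time higher-order dynamics, destabilizing games are constructed in [1, 13]. We know of no earlier bound on tolerable congestion that covers all bandit policies, nor of a construction approaching such a bound.

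Several of our tools come from the second line. Bounding a gain margin through the values omitted by an analytic function is due to Tannenbaum [12], and has been applied to optimization methods in [14, 16]. Lemma 1 adapts to a nonlinear system the construction of Seiler and Carrasco [11], who interpolate a monotone function through a sampled sinusoid. Inequality (7) is a form of the off-by-one inequality of Lessard, Recht and Packard [6]. Our random wait produces dynamics resembling Nesterov's method [9], and the telescoping argument in Section 6 is modeled on the functional of Levin and Nohel [7].

## 3. Model

We use the model of [5].

*Agents and rewards.* There are $n\ge2$ arms. The population profile $f_t$ lies in the simplex $S\subset\mathbb R^n$. An agent has an unobserved type $\theta\in[0,1]^n$ with law $W$. If she pulls arm $i$ at time $t$, she wins with probability $Q(\theta(i),f_t(i))$. After each period she regenerates with probability $1-\beta=1/T$, receiving a fresh type and an empty history.

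*Policies.* All agents use the same policy, which maps an agent's own history and private randomness to an arm. A policy is *state-based* if the distribution of the next arm depends only on the numbers of wins and losses on each arm. State-based policies are the subject of [5], whose Appendix B also admits finite lotteries over them.

*Response.* Let $\pi_a(r_0,\dots,r_{a-1})\in S$ be the law of the arm pulled at age $a$, when the vectors of mean rewards at earlier ages were $r_0,\dots,r_{a-1}\in[0,1]^n$. For a sequence $r=(r_t)_{t\in\mathbb Z}$, put
$$\Pi_t(r)=(1-\beta)\sum_{a\ge0}\beta^a\pi_a(r_{t-a},\dots,r_{t-1}).$$
Each $\pi_a$ is affine in each scalar argument and takes values in $S$. Its first and second partial derivatives are therefore bounded uniformly in $a$. Consequently $\Pi$ is continuously differentiable in the supremum norm, and
$$\left|\frac{\partial \Pi_t(j)}{\partial r_{t-s}(i)}\right|\le\beta^s,\qquad \left\|\frac{\partial \Pi_t}{\partial r_{t-s}(i)}\right\|_1\le2\beta^s\qquad(s\ge1).\tag{1}$$

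*Regret.* For a constant reward vector $r$, write $p(r)=\Pi_t(r)$. The *regret* of the policy is
$$\max_{r\in[0,1]^n}\Big(\max_i r(i)-r\cdot p(r)\Big).$$
This is the worst-case expected lifetime regret divided by $T$. Uniformly random play has regret $1-1/n$.

*Congestion games.* A pair $(Q,W)$ is a *congestion game of slope $L$* if each $Q(\theta,\cdot)$ is nonincreasing and $L$-Lipschitz. It is *separable* if, for each arm $i$, the function $Q(\theta(i),\cdot)-Q(\theta(i),0)$ is the same for $W$-almost all $\theta$. Games with a single type are separable.

*Orbits.* An *orbit* is a sequence $(f_t)_{t\in\mathbb Z}$ in $S$ satisfying
$$f_t=\int\Pi_t(r^\theta)\,dW(\theta),\qquad r^\theta_s(i)=Q(\theta(i),f_s(i)).\tag{2}$$
An orbit determines a trajectory of the mean field dynamics: the occupation measure at time $t$ is the law of an agent of geometric age who has faced the preceding profiles. Constant orbits are the profiles of MFSS, and one exists by Brouwer's theorem. A *cycle* is a nonconstant periodic orbit.

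We say that a policy *stabilizes* a game if there is exactly one orbit. This gives uniqueness, convergence and approximation, as the next proposition shows. It is proved in the appendix.

**Proposition 1.** *Suppose a policy stabilizes a congestion game. Then the MFSS is unique, and the mean field dynamics converge to it in total variation, uniformly over initial distributions. Moreover, the profile $f^m_t$ of the system with $m$ agents satisfies*
$$\lim_{m\to\infty}\sup_{t\ge0}\mathbb E\|f_t^m-f_t\|_\infty=0,$$
*when both systems start with newborn agents.*

## 4. Cycles under every learning policy

Define the *sensitivity* of a policy by
$$\chi=\sup\left\{\frac{\partial p(r)(i)}{\partial r(i)}:\ 1\le i\le n,\ r\in(0,1)^n\right\}.$$
By (1), $\chi<T$. The idea of the next theorem is that stability forces the population's reaction to a reward to build up slowly, while regeneration forces it to end soon. Together these leave too little total reaction for learning.

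**Theorem 1.** *Suppose a policy has $\chi>0$, and*
$$L>\frac4\chi\Big(1+T\log\frac{2T}\chi\Big)^2.\tag{3}$$
*Then it has a cycle in a congestion game of slope $L$ with a single type and strictly decreasing rewards. A policy with regret at most $\varepsilon$ has $\chi\ge1-1/n-\varepsilon$, and also $\chi\ge1/(16\varepsilon)$ if $\varepsilon\le1/8$.*

We make two remarks. First, the policies of [5, Appendix C], which have positive sensitivity to arm rewards, satisfy $\chi>0$. Indeed, for them $p$ is nonconstant and each share is nonincreasing in the other arms' means. So the unique MFSS found there need not attract all trajectories, a question left open in [5]. Second, our cycles may have small amplitude, and we do not claim that they are attracting.

For the proof, fix an arm $i$ and a constant reward vector $r\in(0,1)^n$, and set
$$k_s=\frac{\partial\Pi_t(i)}{\partial r_{t-s}(i)}(r),\qquad G(z)=\sum_{s\ge1}k_sz^s.$$
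By (1), $G$ is analytic for $|z|<1/\beta$. Also $G(1)=\partial p(r)(i)/\partial r(i)$.

**Lemma 1.** *If $G(e^{-\mathrm i\omega})\in(-\infty,-1/L)$ for some $\omega\notin2\pi\mathbb Z$, then the policy has a cycle in a game of the kind described in Theorem 1.*

*Proof.* If $\omega/2\pi$ is rational, write it as $l/N$ in lowest terms. Otherwise let $l/N$ be a continued fraction convergent of $\omega/2\pi$ with $N$ large. Put $\omega'=2\pi l/N$ and write $G(e^{-\mathrm i\omega'})=-Re^{\mathrm i\alpha}$. In the rational case $\alpha=0$ and $R>1/L$. In the irrational case $\alpha=O(N^{-2})$, and $R$ tends to a limit greater than $1/L$.

Let $\phi_t=\omega't+\pi/(2N)$. Give arm $i$ the rewards $r_t(i)=r(i)+\delta\cos\phi_t$, and keep the other rewards constant. The response $f_t$ is $N$-periodic, and
$$f_t(i)=p(r)(i)-\delta R\cos(\phi_t+\alpha)+o(\delta).$$
For $t\not\equiv u\pmod N$, the angle $(\phi_t-\phi_u)/2$ is not a multiple of $\pi$. The angle $\xi=(\phi_t+\phi_u)/2$ is an odd multiple of $\pi/(2N)$, so $|\sin\xi|\ge1/N$. Hence $r_t(i)\ne r_u(i)$, and as $\delta\to0$,
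$$\frac{f_t(i)-f_u(i)}{r_t(i)-r_u(i)}\longrightarrow-R\,\frac{\sin(\xi+\alpha)}{\sin\xi}=-R\big(1+O(N|\alpha|)\big).\tag{4}$$
Fix $N$ and then $\delta$ so that all these quotients are below $-1/L$ and all rewards lie in $(0,1)$.

Now give each arm $j\neq i$ the reward function $Q_j(x)=r(j)-\nu x$, with $\nu>0$ small, and keep the prescribed rewards $r_t(i)$. Brouwer's theorem on $S^N$ gives an $N$-periodic profile consistent with these rewards. It is within $O(\nu)$ of the previous one, so the quotients in (4) remain below $-1/L$.

The $N$ points $(f_t(i),r_t(i))$ therefore lie on the graph of a strictly decreasing, piecewise linear, $L$-Lipschitz function $Q_i:[0,1]\to[0,1]$. Let $W$ be a point mass at a type $\theta$ with distinct coordinates. Set $Q(\theta(j),\cdot)=Q_j$ for every $j$, and interpolate in the first argument. The periodic profile is a cycle of this game. □

**Lemma 2.** *If $G$ takes no value in $(-\infty,-1/L)$ on the unit circle, then $|k_s|\le4s/L$ for all $s$.*

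*Proof.* Let $0<L'<L$ and $w\ge0$. On the circle, $1+w+L'G$ avoids $(-\infty,0]$, so its winding number about the origin is zero. By the argument principle it has no zero in the disc. Thus $1+L'G$ avoids $(-\infty,0]$ on the disc, and its principal square root $1+\sum_{s\ge1}c_sz^s$ has positive real part.

Carathéodory's lemma [3, §2.5] states that an analytic function on the disc with positive real part and value $1$ at the origin has $|c_s|\le2$. Squaring the series gives $L'|k_s|\le4+4(s-1)=4s$. Let $L'\uparrow L$. □

*Proof of Theorem 1.* Suppose there is no such cycle, and consider any $i,r$ with $G(1)>0$. By Lemma 1, the hypothesis of Lemma 2 holds. Let $s_0=\lfloor T\log(2T/\chi)\rfloor$. Using Lemma 2 for $s\le s_0$ and (1) for $s>s_0$,
$$G(1)\le\frac{2(s_0+1)^2}{L}+T\beta^{s_0+1}\le\frac{2(s_0+1)^2}{L}+\frac\chi2.$$
Taking the supremum over $i,r$ contradicts (3).

For the bounds on $\chi$, choose $i$ with $p(0)(i)\le1/n$. At the unit vector $\mathbf e_i$ we have $p(\mathbf e_i)(i)\ge1-\varepsilon$, which gives the first bound. Next fix all other means at $1/2$. The share of arm $i$ is at most $1/4$ when $r(i)=1/2-4\varepsilon$, and at least $3/4$ when $r(i)=1/2+4\varepsilon$. This gives the second. □

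*Remark.* If a policy satisfies $|k_s|\le C_0\beta^s/T$ for all $i,r,s$, the same proof replaces $\log(2T/\chi)$ in (3) by $\log(2C_0/\chi)$. The policies below satisfy this with $C_0$ independent of $T$. In this class, the order $T^2$ in Theorems 2 and 4 is therefore exact.

## 5. Convergence: General rewards

### 5.1. A criterion for stability

Fix a congestion game of slope $L$ and a constant orbit $f^*$. Call a sequence $x$ *admissible* if $f^*+x_t\in S$ for all $t$. Let $F_t(x)$ be the right side of (2) at $f=f^*+x$, minus $f^*$. Orbits correspond to fixed points of $F$, and $F(0)=0$.

Define the average loss of reward
$$g_t(i)=\int\big[Q(\theta(i),f^*(i))-Q(\theta(i),f^*(i)+x_t(i))\big]\,dW.$$
This is a nondecreasing $L$-Lipschitz function of $x_t(i)$ that vanishes at zero. When $x_t(i)$ changes, the rewards of all types on arm $i$ move in the same direction. Hence their mean absolute change equals the absolute change of $g_t(i)$, and (1) gives
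$$\|F_t(x)-F_t(x')\|_1\le2\sum_{s\ge1}\beta^s\|g_{t-s}-g'_{t-s}\|_1.\tag{5}$$

For sequences, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ denote the inner product and norm of $\ell^2(\mathbb Z)$. For vectors, $|\cdot|$ is the Euclidean norm. We write $z$ for the lag operator, $(zx)_t=x_{t-1}$, and $\Delta=1-z$. By Parseval's identity, functions of $z$ act as multipliers on the unit circle.

In the proofs below, $x$ is an arbitrary *finitely supported* admissible sequence, and
$$y=F(x),\qquad E=\sum_t\|x_t-y_t\|_1.\tag{6}$$
Constants in $O(E)$ may depend on the game and the policy, but not on $x$. In particular, replacing $x$ by $y$ in an inner product with a uniformly bounded sequence costs $O(E)$. The following lemma is proved in the appendix.

**Lemma 3.** *If $\|g\|^2=O(E)$, then the policy stabilizes the game.*

We will also use an elementary inequality. Let $\gamma$ be a nondecreasing $\Lambda$-Lipschitz function on an interval, with $\gamma(0)=0$. For a finitely supported scalar sequence $x$ and $\gamma_t=\gamma(x_t)$,
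$$\langle\gamma,\Delta x\rangle\ge\frac{\|\Delta\gamma\|^2}{2\Lambda},\qquad\langle\gamma,x\rangle\ge0.\tag{7}$$
Indeed, $\gamma_t\Delta x_t-\int_{x_{t-1}}^{x_t}\gamma\ge(\Delta\gamma_t)^2/(2\Lambda)$, and the integrals sum to zero.

### 5.2. Explore, wait, commit

Fix $\varepsilon\in(0,1)$. Let $\eta=\varepsilon/4$, $M=\lceil16n/\varepsilon^2\rceil$, $N=nM$ and $b=\eta/n^2$. Assume $T\ge4N/\varepsilon$. The policy has three phases.

1. *Explore.* Pull the arms cyclically, $M$ times each, and select a favorite. With probability $1-\eta$ it is the arm with the most wins, ties going to the smallest index. Otherwise draw one of the $N$ pulls uniformly; select its arm if it won, and a uniformly random arm if it lost.
2. *Wait.* Play uniformly at random for an independent number $D$ of periods, where $\mathbb ED\le\varepsilon T/4$.
3. *Commit.* Pull the favorite from then on.

The uncommitted fraction of the population is at most $(N+\mathbb ED)/T\le\varepsilon/2$. Under constant rewards, the largest error of the $n$ empirical means has expectation at most $\frac12\sqrt{n/M}$. The favorite therefore loses at most $\eta+\sqrt{n/M}\le\varepsilon/2$ in expectation. So the regret is at most $\varepsilon$.

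If $D=0$, the policy is state-based, because after commitment the favorite is the most pulled arm. Otherwise the agent must remember her favorite while she waits.

For two arms we use a geometric wait with extra mass at zero. With $K=N^2/b$, $H=32K$ and $q=4/(\varepsilon T)$, let
$$\mathbb P(D=d)=\frac{q}{1+Hq}\big(H\mathbb 1_{d=0}+(1-q)^d\big).\tag{8}$$
The geometric part spreads each cohort's reaction over order $T$ periods. The extra mass damps the oscillations that this delay would otherwise cause.

**Theorem 2.** *Let $n=2$. The policy with waiting time (8) stabilizes every congestion game of slope*
$$L\le\frac{\varepsilon\,T^2}{40000\,MK^5}.$$

**Theorem 3.** *For every $n$, the state-based policy with $D=0$ stabilizes every congestion game of slope $L\le bT/(4nN^3)$.*

Both proofs use the following description. Let $\psi(f_1,\dots,f_N)$ be the law of the favorite, averaged over types, when exploration meets the profiles $f_1,\dots,f_N$. With $f=f^*+x$ and $\psi^*=\psi(f^*,\dots,f^*)$, put
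$$v_t=\psi^*-\psi(f_{t-N+1},\dots,f_t),\qquad\gamma_t=\psi^*-\psi(f_t,\dots,f_t).$$
Let $h=(1-\beta)\beta^N\le1/T$. Summing over the agents of age $N+d$ gives $y_t=-h\sum_{d\ge0}\beta^d\,\mathbb P(D\le d)\,v_{t-1-d}$. Hence
$$y_t-\beta y_{t-1}=-h\sum_{d\ge0}\beta^d\,\mathbb P(D=d)\,v_{t-1-d}.\tag{9}$$

**Lemma 4.** *For any $t,u$ we have $\gamma_t-\gamma_u=A(g_t-g_u)$, for some matrix $A$ with zero column sums, diagonal entries at most $M$, and off-diagonal entries at most $-b$. Moreover,*
$$\|v_t\|_1\le2\sum_{j=0}^{N-1}\|g_{t-j}\|_1,\qquad\|v_t-\gamma_t\|_1\le2N\sum_{j=0}^{N-1}\|\Delta g_{t-j}\|_1.\tag{10}$$

*Proof.* Turning one loss on arm $i$ into a win lowers the selection probability of every other arm by at least $\eta/(nN)$. It raises that of arm $i$ by at most $1$. Summing over the $M$ pulls of arm $i$ shows that, for constant rewards, the Jacobian of the law of the favorite has the properties claimed for $A$.

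Now pass from $f_u$ to $f_t$ one coordinate at a time. At each step the rewards of all types move in the same direction, so each column of $A$ is an average of such Jacobian columns. For (10), change the $N$ arguments of $\psi$ one at a time, using that each partial derivative in a reward has $\ell^1$ norm at most $2$. □

*Proof of Theorem 2.* Identify the zero-sum vectors $x_t,y_t,v_t,\gamma_t$ with their first coordinates. The two coordinates of $g_t$ move in opposite directions. By Lemma 4, $\gamma_t$ is a nondecreasing function of $x_t$ with Lipschitz constant $\Lambda=2ML$, and $|\gamma_t-\gamma_u|\ge b\|g_t-g_u\|_1$. Thus (10) gives
$$|v_t-\gamma_t|\le\frac KN\sum_{j=0}^{N-1}|\Delta\gamma_{t-j}|.\tag{11}$$
Set $\rho=\beta(1-q)$ and $c=hq/(1+Hq)\le4/(\varepsilon T^2)$. By (8) and (9),
$$\Delta y=-c\,BUv,\qquad B=Hz+\frac z{1-\rho z},\qquad U=\frac{1-z}{1-\beta z}.$$
On the unit circle $|U|\le2$, and both $|1-z|$ and $|1-\beta z|$ are at most $2|1-\rho z|$. Write $a=\|\Delta\gamma\|$ and $w=\|Uv\|$. From (11),
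$$\|v-\gamma\|\le Ka,\qquad\|\Delta v\|\le3Ka,\qquad\|U\gamma\|\le w+2Ka.$$
We bound $\langle\gamma,\Delta x\rangle$ in two parts.

*The main term.* On the circle, $\operatorname{Re}\frac1{1-z}=\frac12$ for $z\ne1$. Since $1/U=\beta+(1-\beta)/(1-z)$, we have $\operatorname{Re}U\ge|U|^2/2$. Therefore
$$\operatorname{Re}(zU)\ge\tfrac12|U|^2-|U||1-z|\ge\tfrac14|U|^2-|1-z|^2.$$
For $Z=zU/(1-\rho z)$, partial fractions give
$$\frac1Z=\frac1z-\beta\rho+\frac{(1-\beta)(1-\rho)}{1-z}.$$
So $\operatorname{Re}(1/Z)\ge-|1-z|^2/2$, and $\operatorname{Re}Z\ge-|Z|^2|1-z|^2/2\ge-2|U|^2$. As $BU=HzU+Z$, we obtain
$$\langle v,\Delta x\rangle\le-c(H/4-2)w^2+9cHK^2a^2+O(E).\tag{12}$$

*The error term.* By monotonicity, $|\Delta\gamma_t||\Delta x_t|=\Delta\gamma_t\,\Delta x_t$. Apply (11) and compare $\Delta x_{t+j}$ with $\Delta x_t$. This gives
$$\langle\gamma-v,\Delta x\rangle\le\frac KN\sum_{j=0}^{N-1}\sum_t|\Delta\gamma_t||\Delta x_{t+j}|\le K\big(\langle\Delta\gamma,\Delta y\rangle+Na\|\Delta^2y\|\big)+O(E).\tag{13}$$
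Here $\|\Delta^2y\|\le c(2H+2)w\le4cHw$. Writing $\Delta\gamma=(1-\beta z)U\gamma$ when pairing with the second term of $B$, we also have
$$\langle\Delta\gamma,\Delta y\rangle\le cHaw+2c(w+2Ka)w.$$

*Conclusion.* Combine (7), (12) and (13). Since $H=32K$ and $K\ge N$,
$$\frac{a^2}{2\Lambda}\le c\big(-4Kw^2+164K^3aw+288K^3a^2\big)+O(E)\le2000\,cK^5a^2+O(E),$$
where the last step maximizes over $w$. The bound on $L$ gives $1/(2\Lambda)\ge2500\,cK^5$. Hence $a^2=O(E)$.

Finally, $y=-R(z)v$, where $R=cB/(1-\beta z)$ is smooth on the circle and $R(1)>0$. Thus $\|y+R(1)\gamma\|\le Ca$ for some $C$ independent of $x$. By (7),
$$0\le\langle\gamma,x\rangle\le-R(1)\|\gamma\|^2+Ca\|\gamma\|+O(E).$$
So $b^2\|g\|^2\le\|\gamma\|^2=O(E)$, and Lemma 3 applies. □

*Proof of Theorem 3.* The assumptions give $hML\le\beta/2$. We first show that
$$\|\beta x_t-h\gamma_t\|_1\le\beta\|x_t\|_1-\frac{2hb}n\|g_t\|_1.\tag{14}$$
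By Lemma 4, $\gamma_t=Ag_t$. So the vector on the left is the sum over $i$ of
$$w^i=\beta x_t(i)\mathbf e_i-hg_t(i)A\mathbf e_i.$$
All entries of $w^i$ have the weak sign of $x_t(i)$, and $\|w^i\|_1=\beta|x_t(i)|$.

We may assume $g_t\ne0$. Choose $i$ maximizing $|g_t(i)|$, and suppose by symmetry that $x_t(i)>0$. Some $j$ has $x_t(j)\le-x_t(i)/n$. Then
$$w^i(j)\ge hb\,g_t(i),\qquad w^j(j)\le-\frac{\beta x_t(i)}{2n}\le-hb\,g_t(i).$$
The cancellation in coordinate $j$ proves (14).

Let $X=\sum_t\|x_t\|_1$ and $\Gamma=\sum_t\|g_t\|_1$. By (9), $x_{t+1}=\beta x_t-hv_t$ up to errors of total size $O(E)$. With (10), this gives
$$\sum_t\|v_t-\gamma_t\|_1\le2N^2L\sum_t\|\Delta x_t\|_1\le\frac{2N^2L}T(X+2N\Gamma)+O(E)\le X+\frac bn\Gamma+O(E).$$
Summing (14) over $t$ now yields
$$\frac XT+\frac{2hb}n\Gamma\le hX+\frac{hb}n\Gamma+O(E).$$
Since $h\le1/T$, we get $\|g\|^2\le\Gamma=O(E)$, and Lemma 3 applies. □

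## 6. Convergence: Separable rewards

For separable games we reach order $T^2$ on any number of arms, within the policy class of [5]. The wait is replaced by a long exploration of random length, and a small fraction of the agents supplies the damping.

**Theorem 4.** *For every $n$ and $\varepsilon\in(0,1)$ there is $c_{n,\varepsilon}>0$ with the following property. For all sufficiently large $T$, some finite lottery over state-based policies has regret at most $\varepsilon$ and stabilizes every separable congestion game of slope $L\le c_{n,\varepsilon}T^2$.*

We first describe the lottery. Set
$$\eta=\frac\varepsilon4,\quad\lambda=\frac{\log n}\eta,\quad J=\Big\lceil\frac{n\lambda}\eta\Big\rceil,\quad k_0=\Big\lfloor\frac{\eta T}{n(J+1)}\Big\rfloor,\quad k_1=(J+1)k_0,\quad\tau=nk_0.$$
Let $\ell(r)=\lambda^{-1}\log\sum_ie^{\lambda r(i)}$. If $P$ is the orthogonal projection onto zero-sum vectors, then $0\preceq\nabla^2\ell\preceq\lambda P$. At birth, each agent draws one of the following policies.

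*Learners.* A $k$-learner, where $k_0<k\le k_1$, pulls a uniformly chosen least pulled arm for $nk$ periods. She thus plays $k$ rounds, each in an independent uniformly random order. She then commits to an arm drawn from $\nabla\ell(\hat r)$, where $\hat r$ is her vector of empirical means. This policy is drawn with probability $c\beta^{-nk}$, where $c$ makes these probabilities sum to $1-\eta$. In particular, $c\beta^{-\tau}\le1/(Jk_0)$.

*Dampers.* With the remaining probability $\eta$, the agent draws a uniform ordered pair $i\ne j$ and pulls $i$ at age $0$. At age $s\ge1$, if she has a win on $i$, she pulls $i$ with probability $\alpha_s$. In all other cases she pulls $j$. Here
$$\alpha_s=\frac{(n-1)c}\eta\sum_{u=1}^s\beta^{-u}d_u,\qquad d_u=H\mathbb 1_{u=1}+\frac\lambda n\Big(1-\frac u\tau\Big)_+,$$
and the constant $H=H(n,\varepsilon)$ is chosen in the proof. For large $T$ we have $\sum_ud_u\le\lambda k_0$, so $\alpha_s\le n\lambda/(\eta J)\le1$.

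The next lemma controls the sampling noise in $\hat r$. It is proved in the appendix.

**Lemma 5.** *Suppose a $k$-learner explores under the reward vectors $r_0,\dots,r_{nk-1}$, whose average is $\bar r$. Every partial derivative of $\mathbb E\nabla\ell(\hat r)-\nabla\ell(\bar r)$ with respect to an $r_s(i)$ has norm at most $C/k^2$, where $C$ depends only on $n$ and $\lambda$.*

*Proof of Theorem 4.* Dampers and exploration each contribute at most $\eta$ to the regret. The choice rule contributes at most $\lambda^{-1}\log n=\eta$, and estimation at most $\sqrt{n/k_0}$. So the regret is at most $\varepsilon$ for large $T$.

We use the notation of Section 5.1. By separability, the reward vector of type $\theta$ at time $t$ is $r^\theta_*-g_t$, where $r^\theta_*$ is its steady state value. Define
$$\Phi(\xi)=\int\big[\ell(r_*^\theta-\xi)-\ell(r_*^\theta)+\nabla\ell(r_*^\theta)\cdot\xi\big]dW,\qquad\bar g^k_t=\frac1{nk}\sum_{s=1}^{nk}g_{t-s}.$$
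The function $\Phi$ is convex, its gradient is $\lambda$-Lipschitz, and $0\le\Phi(\xi)\le\lambda|P\xi|^2/2$.

Averaged over pairs, the dampers contribute $-(1-\beta)\frac\eta{n-1}\sum_{s\ge1}\beta^s\alpha_sPg_{t-s}$ to $y_t$. The $k$-learners who commit at time $t$ have mass $(1-\beta)c$. Consequently
$$(1-\beta z)y=-(1-\beta)c\,V,\qquad V=Y+\zeta+\sum_{s\ge1}d_sz^sPg,\qquad Y=\sum_{k=k_0+1}^{k_1}\nabla\Phi(\bar g^k),\tag{15}$$
where $\zeta$ collects the errors from replacing $\hat r$ by $\bar r$. By Lemma 5, the $k$th error has $\ell^2$ norm at most a constant times $\|g\|/k$. Hence $\|\zeta\|\le C_1\|g\|$, with $C_1$ depending only on $n$ and $\varepsilon$. We now bound $\langle g,V\rangle$ from below.

*The learners.* We have $k\bar g^k_t=\bar g^1_t+(k-1)\bar g^{k-1}_{t-n}$. Apply the tangent inequality for $\Phi$ at $\bar g_t^k$ to the points $0$ and $\bar g^{k-1}_{t-n}$, with weights $1$ and $k-1$. This gives
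$$\nabla\Phi(\bar g^k_t)\cdot\bar g^1_t\ge k\Phi(\bar g^k_t)-(k-1)\Phi(\bar g^{k-1}_{t-n}).$$
After summing over $t$, the right side telescopes in $k$, so
$$\langle\bar g^1,Y\rangle\ge-k_0\sum_t\Phi(\bar g^{k_0}_t)\ge-\frac{\lambda k_0}2\|P\bar g^{k_0}\|^2.$$
Also $\|\Delta\bar g^k\|\le2\|g\|/(nk)$, and thus $\|\Delta Y\|\le2\lambda J\|g\|/n$. Summation by parts gives $|\langle g-\bar g^1,Y\rangle|\le n\|g\|\|\Delta Y\|$. Therefore
$$\langle g,Y+\zeta\rangle\ge-\frac{\lambda k_0}2\|P\bar g^{k_0}\|^2-(2\lambda J+C_1)\|g\|^2.\tag{16}$$

*The dampers.* Expanding $\|P\bar g^{k_0}\|^2$ gives the identity
$$\frac\lambda n\sum_{s=1}^\tau\Big(1-\frac s\tau\Big)\langle g,z^sPg\rangle=\frac{\lambda k_0}2\|P\bar g^{k_0}\|^2-\frac\lambda{2n}\|Pg\|^2.\tag{17}$$
Because $x_t$ sums to zero, $g_t$ has at most $n-1$ positive and at most $n-1$ negative coordinates. So $(\sum_ig_t(i))^2\le(n-1)|g_t|^2$, that is, $|Pg_t|^2\ge|g_t|^2/n$. Hence
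$$\langle g,zPg\rangle=\|Pg\|^2-\tfrac12\|\Delta Pg\|^2\ge\tfrac1n\|g\|^2-\tfrac12\|\Delta g\|^2.\tag{18}$$

*Conclusion.* Take $H=n(1+\lambda+2\lambda J+C_1)$. Adding (16), (17) and $H$ times (18) gives
$$\langle g,V\rangle\ge\|g\|^2-\frac H2\|\Delta g\|^2.$$
Apply (7) to each arm, using $1-\beta z=\beta\Delta+(1-\beta)$. With (15),
$$\frac\beta{2L}\|\Delta g\|^2\le\langle g,(1-\beta z)x\rangle\le-(1-\beta)c\Big(\|g\|^2-\frac H2\|\Delta g\|^2\Big)+O(E).$$
If $L\le\beta/((1-\beta)cH)$, then $\|g\|^2=O(E)$ and Lemma 3 applies. This bound on $L$ is at least $(T-1)Jk_0/H$, which is of order $T^2$. □

## 7. Conclusion

Negative externalities alone do not make any learning policy stable. With a suitable policy, however, long lifetimes help. At a fixed regret level below $1-1/n$, the largest slope that a policy can withstand is $T^{2+o(1)}$, both on two arms and in separable games on any number of arms.

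Three questions remain open. For unrestricted policies, our bounds differ by a factor $\log^2T$. For nonseparable games on three or more arms, we place the limit only between the orders $T$ and $T^2\log^2T$. Finally, our constants deteriorate quickly as $\varepsilon\to0$. At regret $T^{-1/2+o(1)}$, Theorem 1 caps the slope at $T^{3/2+o(1)}$, and we do not know whether this is attainable.

## Appendix A: Proofs

### A.1. Proposition 1

Start the dynamics from any distribution, and define $f_s$ arbitrarily for $s<0$. At time $t$, the agents who have never regenerated have mass $\beta^t$. So (2) holds up to an error of $2\beta^t$.

Let $\delta_t$ be the supremum of $\|f_t-f^*\|_\infty$ over initial distributions. If $\delta_t\not\to0$, choose trajectories and times $t_l\to\infty$ at which the distance stays bounded below. A subsequence of the shifted sequences $f_{t_l+\cdot}$ converges coordinatewise. Its limit is an orbit different from $f^*$, a contradiction.

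The joint law of the types and histories of agents of age at most $a$ depends continuously, in total variation, on the last $a$ profiles. For $t>a$ the remaining agents have mass $\beta^{a+1}$. This gives uniform convergence of the occupation measures, and hence uniqueness of the MFSS.

For the finite system we use the coupling of [5, Section 7] over a bounded window. Condition on the configuration at a time $t_0$, and let $\tilde f$ be the mean field trajectory started from its empirical measure. Run $m$ independent auxiliary agents from the same configuration, with rewards determined by $\tilde f$. Couple each to her counterpart through common randomness. The auxiliary empirical profile has mean $\tilde f_s$ and expected deviation at most $n/\sqrt m$.

Let $D_s$ be the expected fraction of pairs that disagree after $s$ steps, and let $E_s=\mathbb E\|f^m_{t_0+s}-\tilde f_s\|_\infty$. Then
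$$D_0=0,\qquad E_s\le D_s+n/\sqrt m,\qquad D_{s+1}\le D_s+LE_s.$$
Hence $E_s\le(1+L)^sn/\sqrt m$. The same argument, started from independent newborn agents, bounds $\mathbb E\|f_t^m-f_t\|_\infty$ for $t\le s$. For $t>s$, take $t_0=t-s$. We obtain
$$\sup_{t\ge0}\mathbb E\|f^m_t-f_t\|_\infty\le(1+L)^s\frac n{\sqrt m}+2\sup_{t\ge s}\delta_t.$$
Let $m\to\infty$ and then $s\to\infty$. □

### A.2. Lemma 3

Let $x=F(x)$ correspond to an orbit, with losses $g$. Truncate $x$ to the times $|t|\le R$. By (5), the residual (6) of the truncation is at most
$$E_R=2T\Big(\sum_{u<-R}\beta^{-R-u}\|g_u\|_1+\sum_{u\le R}\beta^{R-u}\|g_u\|_1\Big).$$
The first sum accounts for the times $|t|\le R$, and the second for $t>R$. Earlier times contribute nothing.

By hypothesis, $\sum_{|t|\le R}|g_t|^2\le CE_R$. Since $E_R$ is bounded, $g\in\ell^2$. Then $g_t\to0$ as $|t|\to\infty$, so $E_R\to0$, and therefore $g=0$. By (5), $x=F(x)=F(0)=0$. □

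### A.3. Lemma 5

Arm $i$ is pulled at age $s$ with probability $1/n$. Condition on this event, and let $Z$ be $\hat r$ with that observation replaced by a loss. Then
$$\frac{\partial\,\mathbb E\nabla\ell(\hat r)}{\partial r_s(i)}=\frac1n\,\mathbb E\big[\nabla\ell(Z+\mathbf e_i/k)-\nabla\ell(Z)\big]=\frac1{nk}\int_0^1\mathbb E\,\partial_i\nabla\ell(Z+u\mathbf e_i/k)\,du.$$
The other $k-1$ rounds are independent and unaffected by the conditioning. The mean outcome vector of each is the average of the reward vectors during that round. Hence
$$Z+u\mathbf e_i/k=\bar r+\xi+\xi',$$
where $\mathbb E\xi=0$, $\mathbb E|\xi|^2\le n/(4k)$ and $\|\xi'\|_\infty\le1/k$. The third and fourth derivatives of $\ell$ are bounded in terms of $n$ and $\lambda$. By Taylor's theorem, the integrand is $\partial_i\nabla\ell(\bar r)+O(1/k)$. Since the derivative of $\nabla\ell(\bar r)$ in $r_s(i)$ is $\partial_i\nabla\ell(\bar r)/(nk)$, the lemma follows. □
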